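# Collision-Free Multiplayer Bandits with Limited Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who face the same stochastic bandit can achieve regret $\tilde O(\sqrt T)$ without communicating or colliding, provided that they share randomness. Bubeck and Budzinski (2020) asked whether the shared randomness can be removed. We show that it cannot, and we determine how much is needed. For any fixed $2\le m<K$, suppose that $m$ players face $K$ arms and share a uniform seed with $M$ possible values. The minimax regret of collision-free strategies is then $\tilde\Theta(\sqrt T+T^{5/8}M^{-1/4})$. In particular, it is $\tilde\Theta(T^{5/8})$ without shared randomness, and $(\frac12+o(1))\log_2T$ shared bits are necessary and sufficient for regret $\tilde O(\sqrt T)$. Our algorithm builds on an idea of Chang and Lu (2025): players with different estimates rarely disagree when their indices depend on a common, well-spread context.

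## 1 Introduction

In the multi-armed bandit problem, a player pulls one of $K$ arms in each of $T$ rounds and observes a random reward from that arm. Performance is measured by the *regret*, which is the expected reward lost by not knowing the means. For fixed $K$, the best worst-case regret is of order $\sqrt T$ (Lattimore and Szepesvári, 2020).

In the multiplayer version, $m$ players pull arms simultaneously, and players who choose the same arm *collide* and earn nothing. The model comes from radio devices that share channels and cannot talk to each other. Regret $\tilde O(\sqrt T)$ is still attainable, but the known strategies rely on at least one of three resources:

1. They use collisions to pass information between players.
2. They observe samples of all arms in every round.
3. They share a random seed that is independent of the instance.

Collisions are what the devices are meant to avoid, and resource (2) is unavailable in a bandit problem. Bubeck and Budzinski (2020) showed that each resource suffices on its own for two players and three arms. In their Section 1.2 they ask whether regret $O(\sqrt{T\log T})$ is possible with none of them.

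We approach this question through the multiplayer contextual bandits of Chang and Lu (2025). Their players have private rewards and use no shared seed. They coordinate because they rank actions by indices that are linear in a common context, and two close estimates give different rankings only when the context lies in a thin slab. Our problem has no contexts, so we supply artificial ones on a fixed schedule.

**Our Contribution.** We answer the question of Bubeck and Budzinski in the negative. Without shared randomness, every collision-free strategy has worst-case regret $\Omega(T^{5/8})$, even with unlimited private randomness. We give a deterministic collision-free strategy that matches this rate up to a factor $\log^{3/8}T$, for every fixed number of players and arms. Both bounds extend to seeds of any length. Up to logarithmic factors, every four shared bits halve the optimal regret until it reaches $\sqrt T$.

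**Related Works.** The collision model goes back to Liu and Zhao (2010) and Anandkumar et al. (2011). Boursier and Perchet (2019), Lugosi and Mehrabian (2022) and Huang et al. (2022) extract information from collisions in the stochastic setting. For adversarial rewards, Bubeck et al. (2020) obtained sublinear regret without collision information or shared randomness. Gan (2026) improved this to square-root regret by signalling through deliberate collisions. Our lower bound shows that this rate requires collisions even for stochastic rewards.

The closest works concern strategies that never collide. Bubeck and Budzinski (2020) place a decision boundary at random. With full information they derandomize it by moving it over time, a device we also use, and they note that this seems hard to do with bandit feedback. Bubeck et al. (2021) obtain regret $O(mK^{11/2}\sqrt{T\log T})$ for all $m$ and $K$, using shared randomness and a tree of partial decisions. Our progress variable below plays the role of depth in such a tree.

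Bubeck and Budzinski also prove an $\Omega(\sqrt{T\log T})$ lower bound in their full-information model, using a loop of instances around which the players cannot stay coordinated. Liu and Sellke (2022) use such obstructions to characterize gap-dependent guarantees. Our lower bound uses a loop too. Its new ingredients are the shape of the loop, which exploits the cost of sampling a bad arm, and the use of independence between players. To our knowledge, no minimax lower bound polynomially larger than $\sqrt T$ was known for this problem.

## 2 Preliminary

There are $m$ numbered players and $K$ arms, where $2\le m<K$. The horizon $T$ is known and the means $\mu\in[0,1]^K$ are unknown. A player who is alone on arm $i$ earns and observes a fresh Bernoulli$(\mu_i)$ reward. Players see neither the actions nor the rewards of the others.

Write $v_{(1)}\ge\dots\ge v_{(K)}$ for the sorted coordinates of a vector $v$. Let $S_t$ be the set of arms pulled by exactly one player in round $t$. The regret is
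$$R_T(\mu)=\mathbb E\sum_{t=1}^Tr_t,\qquad r_t=\sum_{j=1}^m\mu_{(j)}-\sum_{i\in S_t}\mu_i\in[0,m].$$
We write $\Delta=\mu_{(m)}-\mu_{(m+1)}$, $x_+=\max\{x,0\}$ and $\operatorname{clip}(x)=\min\{1,x_+\}$.

As in Bubeck and Budzinski (2020), a strategy is *collision-free* if, for every $\mu$, the probability that any collision occurs is at most $1/T$. In their model, colliding players observe reward zero. Under *blind feedback*, colliding players still earn nothing, but each observes a fresh independent sample of the arm. The two models can be coupled until the first collision. Hence they have the same collision-free strategies, and the regret of such a strategy differs between them by at most $m$. We use blind feedback in all proofs.

The players may agree on a strategy in advance and may use independent private randomness. We distinguish three problems.

**Problem A:** Unlimited shared randomness. This is the setting of Bubeck et al. (2021).

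**Problem B:** No shared randomness. This is the setting of the open question.

**Problem C:** Limited shared randomness. All players see one seed $\omega$, uniform on $\{1,\dots,M\}$. Problem B is the case $M=1$.

### 2.1 Challenges in the Collision Setting

This subsection is informal. In the setting of Chang and Lu (2025), all actions share one parameter, so any pull helps to make the slabs thinner. Here the position of a slab may depend on a suboptimal arm, and learning that arm costs regret. A long shared seed avoids most of this cost: the slab can stay in one random place, and the bad arm needs sampling only in the rare event that the slab is near $\mu$. Without a seed the slab must move, and then it passes near many instances.

Our indices ignore the suboptimal arms once $\Delta$ exceeds a cutoff $w$. For larger gaps the slabs depend only on the best $m$ arms, which are free to sample, and miscoordination costs about $\sqrt T/w$. For smaller gaps we learn the relevant arms to an accuracy $\delta$, after which miscoordination costs about $T\delta$. This learning costs about $w/\delta^2$, but only about a $1/M$ fraction of the seeds must pay for all of it. Balancing
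$$\frac{\sqrt T}{w}+T\delta+\frac{w}{M\delta^2}$$
gives $T^{5/8}M^{-1/4}$.

A second challenge is that the players must avoid collisions even when the context does lie in a slab. The seating rule below guarantees this.

## 3 Main Results

### 3.1 Indices and the Seating Rule

Set $A=40mK$ and $\Lambda=3m^2A$. Fix a cutoff $w\in(0,1]$ and two accuracies $0<\varepsilon\le\delta\le w/\Lambda$. The vector $v$ below stands for one player's estimate of $\mu$.

**Definition 1.** For $v\in\mathbb R^K$, define two reference levels and the *heights* by
$$b(v)=\max\{v_{(m+1)},v_{(m)}-w\},\qquad f(v)=\max\{v_{(m+1)},v_{(m)}-6w\},\qquad h_i(v)=(v_i-b(v))_+ .$$
For a *context* $s\in[0,1]$, the *index* of arm $i$ is
$$u_i(v,s)=2^{is/K}h_i(v).$$
Let $\sigma_v(1),\dots,\sigma_v(K)$ list the arms by decreasing index, with ties broken by larger $v_i$ and then by label. The *index gaps* are $D_j(v,s)=u_{(j)}(v,s)-u_{(j+1)}(v,s)$ for $1\le j\le m$.

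At most $m$ heights are positive, so $u_{(m+1)}=0$. The first $m$ arms of $\sigma_v$ carry the $m$ largest coordinates of $v$. They form a set that does not depend on $s$, which we call the *top set* of $v$. We omit $s$ from the notation when it is fixed.

**Definition 2.** For an *offset* $o\in\{0,\dots,m-1\}$, define the *scaled gaps* and the *progress* by
$$G_j(v)=\max\left\{\frac{D_j(v)}{A\delta},\ \min\left\{\frac{D_j(v)}{A\varepsilon},\frac{v_{(m)}-f(v)-3w}{A\delta}\right\}\right\},$$
$$\rho(v)=\min_{1\le j\le m-1}\Big\{2(j-1)+\big(G_j(v)-2mo\big)_+\Big\}.$$
The *length* of arm $i$ is $\ell_i(v)=z_i(v)\phi_i(v)$, where
$$z_i(v)=\operatorname{clip}\left(3+\frac{\max\{v_i,v_{(m)}-6w\}-f(v)}{A\delta}\right).$$
Here $\phi_i(v)=\operatorname{clip}(2j-1-\rho(v))$ if $i=\sigma_v(j)$ with $j\le m-1$, and $\phi_i(v)=1$ otherwise.

In each round the players hold distinct *roles* $1,\dots,m$. They have a common context, offset and *target* arm. Each player also has a private flag that says whether it is *exploring*.

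> **Algorithm 1: `Seat`, for a player with estimate $v$ and role $j$**
>
> 1. If $j<m$ and $\rho(v)\ge2j$, the player is *seated* and pulls $\sigma_v(j)$.
> 2. If $j=m$ and $\rho(v)\ge2m-1$, the player is *free*. It pulls the target $i$ if it is exploring, $i\notin\{\sigma_v(1),\dots,\sigma_v(m-1)\}$, and $v_i\ge f(v)-2A\delta$. Otherwise it pulls $\sigma_v(m)$.
> 3. In all other cases the player is *queued*. Starting at $0$, it lays out consecutive left-open, right-closed intervals of lengths $\ell_i(v)$, in the cyclic order of labels that begins with the target. It pulls the arm whose interval contains $\xi_j=m-j+\frac{m-j+1}{m+1}$.

Step 3 is a form of systematic sampling (Madow, 1949), with points spaced slightly more than one apart. To see that it is well defined, note that at least $m+1$ arms have $z_i=1$. For a queued player of role $j$, at most $j$ arms have $\phi_i<1$. The total length is therefore at least $m+1-j>\xi_j$.

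As the progress grows, each leading arm first shrinks out of the queue and only then receives its seated player.

### 3.2 The Algorithm

Let $L=\log(2KT)$ and $\tau=T/L$. If $\tau<1$, the players use the round robin of step 1 below throughout. Otherwise set
$$M'=\min\{M,\sqrt\tau\},\qquad w=\tau^{-1/8}M'^{1/4},\qquad\varepsilon_*=\tau^{-3/8}M'^{-1/4}.$$
For $k\ge0$ let $\varepsilon_k=2^{-k}w/\Lambda$ and $N_k=4^k\lceil L/\varepsilon_0^2\rceil$. Let $k_*$ be the first $k\geq 0$ with $\varepsilon_k\le\varepsilon_*$, and put $\delta_k=\varepsilon_{\min\{k,k_*\}}$.

The seed selects the interval of contexts $I_\omega=[\frac{\omega-1}M,\frac\omega M]$. The smallest index gap on this interval is
$$\Gamma_\omega(v)=\min_{s\in I_\omega}\ \min_{1\le j\le m}D_j(v,s).$$

> **Algorithm 2: `Sweep`, for player $a$**
>
> 1. In rounds $t=1,\dots,m^2KN_0$, pull arm $1+((t+a)\bmod K)$.
> 2. For phases $k=0,1,\dots$, until the horizon is reached:
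>    - Let $v$ be the player's empirical means, and keep $v$ frozen during the phase.
>    - Be exploring during the phase if and only if $k<k_*$ and $\Gamma_\omega(v)\le2\Lambda\delta_k$.
>    - Go through all tuples $(n,o,i,q)$ with $1\le n\le N_{k+1}$, $0\le o<m$, $1\le i\le K$ and $0\le q<m$, in lexicographic order. For each, play one round of `Seat` with accuracies $(\delta_k,\varepsilon_k)$, context $(\omega-1+n/N_{k+1})/M$, offset $o$, target $i$ and role $1+((a+q)\bmod m)$.

The algorithm uses no private randomness, so it is deterministic in Problem B.

**Theorem 3.** *For all $2\le m<K$ and $M,T\ge1$, `Sweep` is collision-free and satisfies*
$$\sup_\mu R_T(\mu)\le C\,m^7K^{5/2}\left(\sqrt{TL}+T^{5/8}L^{3/8}M^{-1/4}\right),$$
*where $C$ is a universal constant.*

The proof appears in Section 5.2.

### 3.3 The Lower Bound

The next theorem covers all strategies under blind feedback, including those that accept many collisions.

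**Theorem 4.** *Let $2\le m<K$. Under blind feedback, every strategy for Problem C with $M\le\sqrt T$ satisfies*
$$\sup_\mu R_T(\mu)\ge\frac{T^{5/8}M^{-1/4}}{2300}.$$
*With any amount of shared randomness, $\sup_\mu R_T(\mu)\ge\frac1{16}\sqrt{T/m}$. When colliding players observe zero, both bounds hold for collision-free strategies after subtracting $m$.*

This is also proved in Section 5.2. Together the two theorems give the following.

**Corollary 5.** *Fix $2\le m<K$. As $T\to\infty$, the minimax regret of collision-free strategies is $\tilde\Theta(\sqrt T+T^{5/8}M^{-1/4})$, uniformly in $M$. For regret $O(\sqrt{T\log T})$, a seed of $\lceil\frac12\log_2T\rceil$ bits suffices, and $\frac12\log_2T-2\log_2\log T-O(1)$ bits are necessary.*

The case $m=2$, $K=3$, $M=1$ answers the question of Bubeck and Budzinski.

## 4 Conclusions and Future Work

We have determined, up to logarithmic factors, how the regret of collision-free multiplayer bandits depends on the horizon and on the length of the shared seed. Artificial contexts let deterministic players reach $\tilde O(T^{5/8})$, and private randomness cannot improve this exponent. Reaching $\sqrt T$ takes about $\frac12\log_2T$ shared bits.

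Our bounds differ by a logarithmic factor and by a polynomial in $m$ and $K$, which we have not optimized. It would also be interesting to find the gap-dependent trade-offs of Liu and Sellke (2022) when the seed is short.

## 5 Supplementary Material

### 5.1 Concentration Lemmas

Under blind feedback, we may give each player an independent list of Bernoulli$(\mu_i)$ samples for each arm $i$, to be read in order. Let $E$ be the good event that, for every player, arm $i$ and $n\le T$, the mean of the first $n$ samples is within $\sqrt{L/n}$ of $\mu_i$.

**Lemma 6.** $\mathbb P(E^c)\le1/T$.

*Proof.* Hoeffding's inequality and a union bound give $\mathbb P(E^c)\le2mKTe^{-2L}\le1/T$. ∎

**Lemma 7.** *Suppose that $\mu$ and $\mu'$ differ only on arms where both means lie in $[\frac14,\frac34]$. Consider a possibly randomized single-player algorithm with a fixed horizon, and let $n_i$ be its number of pulls of arm $i$. The total variation distance between the laws of its history under $\mu$ and $\mu'$ is at most*
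$$2\Big(\sum_i\mathbb E_\mu[n_i]\,(\mu_i-\mu_i')^2\Big)^{1/2}.$$

*Proof.* The KL divergence between the two laws equals $\sum_i\mathbb E_\mu[n_i]\,\mathrm{kl}(\mu_i,\mu_i')$ (Lattimore and Szepesvári, 2020, Lemma 15.1). On $[\frac14,\frac34]$ we have $\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2$. Pinsker's inequality finishes the proof. ∎

### 5.2 Proofs of Main Theorems

We begin with our version of the slab estimate of Chang and Lu (2025).

**Lemma 8.** *Let $i\ne l$, $h=\max\{h_i(\mu),h_l(\mu)\}>0$ and $\lambda>0$. Divide $[0,1]$ into $n$ closed cells of equal length. The fraction of cells containing a context with $|u_i(\mu,s)-u_l(\mu,s)|\le\lambda$ is at most $4K\lambda/h+2/n$.*

*Proof.* We may assume $h\ge2\lambda$, since otherwise the bound exceeds one. At such a context the larger index is at least $h$. Thus both indices are positive, and
$$|\log_2(u_i/u_l)|\le-\log_2(1-\lambda/h)\le2\lambda/h.$$
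The function $\log_2(u_i/u_l)$ is affine in $s$ with slope $(i-l)/K$. These contexts therefore lie in an interval of length $4K\lambda/h$, which meets at most $4K\lambda n/h+2$ cells. ∎

Call $v$ *$(\delta,\varepsilon)$-accurate*, or simply accurate, if
$$|v_i-\mu_i|\le\max\{\delta,\ (f(\mu)-\mu_i)/A\}\quad\text{for every arm }i,\tag{1}$$
$$|v_i-\mu_i|\le\varepsilon\quad\text{for every }i\text{ in the top set of }\mu,\text{ in case }\Delta>2w.\tag{2}$$
The vector $\mu$ is itself accurate. The next lemma shows that accurate players compute nearly the same quantities.

**Lemma 9.** *Let $v$ and $v'$ be accurate, and fix a context.*

*(a) The numbers $v_{(m)}$, $b(v)$ and $f(v)$ are within $\delta$ of their values at $\mu$. Each index is within $4\delta$, and each index gap within $8\delta$, of its value at $\mu$. If $\Delta>2w$, then $v$ and $\mu$ have the same top set, and the last two bounds improve to $4\varepsilon$ and $8\varepsilon$.*

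*(b) For $j\le m$ we have $|G_j(v)-G_j(v')|\le16/A$. If $G_j(v)>16/A$, the first $j$ arms of $\sigma_v$ and of $\sigma_{v'}$ form the same set.*

*(c) We have $|z_i(v)-z_i(v')|\le10/A$. If $v_i>f(v)-3A\delta$, then $\mu_i\ge f(\mu)-4A\delta$.*

*Proof.* Write $f=f(\mu)$ and $b=b(\mu)$, so that $\mu_{(m+1)}\le f\le b\le\mu_{(m)}$.

(a) By (1), arms with $\mu_i\ge f$ have error at most $\delta$, and arms with $\mu_i\le f$ have $v_i\le f+\delta$. Hence $|v_{(m)}-\mu_{(m)}|\le\delta$ and $v_{(m+1)}\le f+\delta$. Moreover, $v_{(m+1)}\ge f-\delta$ when $f=\mu_{(m+1)}$. These facts give the claims for $b(v)$ and $f(v)$. Each height then changes by at most $2\delta$, so each index changes by at most $4\delta$ and each gap by at most $8\delta$.

If $\Delta>2w$, every arm outside the top set of $\mu$ has
$$v_i\le f+\delta<\mu_{(m)}-2w+\delta\le v_{(m)}-w.$$
So the top sets agree, $b(v)=v_{(m)}-w$, and all other arms have height zero. By (2), the heights in the top set change by at most $2\varepsilon$.

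(b) Suppose $\Delta\le2w$. Then $v_{(m)}-f(v)\le2w+2\delta<3w$, so $G_j=D_j/(A\delta)$ at both $v$ and $v'$. Their indices differ by at most $8\delta$. Thus their gaps differ by at most $16\delta$, and a gap larger than $16\delta$ separates the same arms for both.

Suppose $\Delta>2w$. Then the indices differ by at most $8\varepsilon$, and each of the three fractions defining $G_j$ changes by at most $16/A$. Also $G_j\le D_j/(A\varepsilon)$, so $G_j(v)>16/A$ implies $D_j(v)>16\varepsilon$. The same conclusion follows.

(c) If $f-\mu_i>4A\delta$, then (1) gives
$$f(v)-v_i\ge(1-1/A)(f-\mu_i)-\delta>(4A-5)\delta\ge3A\delta.\tag{3}$$
This proves the second claim. For the first, write $z_i(v)$ as the maximum of
$$\operatorname{clip}\Big(3+\frac{v_i-f(v)}{A\delta}\Big)\quad\text{and}\quad\operatorname{clip}\Big(3+\frac{v_{(m)}-6w-f(v)}{A\delta}\Big).$$
The second term is within $2/A$ of its value at $\mu$. If $f-\mu_i\le4A\delta$, the first is within $5/A$ of its value at $\mu$, by (1). Otherwise it vanishes at both $v$ and $\mu$, by (3). Now compare $v$ with $v'$ through $\mu$. ∎

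We can now show that the seating rule is safe at every context.

**Lemma 10.** *If all estimates are accurate, `Seat` produces no collision, whichever players are exploring.*

*Proof.* Let $v,v'$ be the estimates of two players, and let $\gamma=16/A<1$. Lemma 9(b) gives $|\rho(v)-\rho(v')|\le\gamma$. For $j\le m-1$ it also gives
$$\rho(v)>2(j-1)+\gamma\quad\Longrightarrow\quad\sigma_v(j')=\sigma_{v'}(j')\ \text{ for all }j'\le j,\tag{4}$$
because the hypothesis forces $G_{j'}(v)>\gamma$ for all $j'\le j$.

If $\phi_i(v)<1-\gamma$, then $i=\sigma_v(j)$ for some $j$ satisfying the hypothesis of (4). Hence $|\phi_i(v)-\phi_i(v')|\le\gamma$. The same holds by symmetry if $\phi_i(v')<1-\gamma$, and it is immediate if both values are at least $1-\gamma$. With Lemma 9(c), this yields
$$\sum_i|\ell_i(v)-\ell_i(v')|\le\frac{26K}A\le\frac1{m+1}.\tag{5}$$

Up to exchanging the two players, there are four cases.

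- *The player with $v$ is free.* Then $\rho(v')\ge2m-2$, so the other player is seated. By (4) its arm is among $\sigma_v(1),\dots,\sigma_v(m-1)$, which the free player avoids.
- *Both are seated.* By (4) they take different positions of the same list.
- *The player with $v$ is seated in role $j$, and the other is queued.* Then $\rho(v')\ge2j-1$ and $\sigma_{v'}(j)=\sigma_v(j)$. This arm has length zero for the queued player, who therefore does not pull it.
- *Both are queued.* Their points $\xi$ are at least $1+\frac1{m+1}$ apart. Each arm's interval is half-open and has length at most one. By (5), its left endpoints for the two players differ by at most $\frac1{m+1}$. So the two points cannot select the same arm. ∎

Next we bound the regret of one round. Let $g=\min\{\Delta,w\}$, which is the smallest height in the top set of $\mu$. Put
$$\lambda=\begin{cases}\Lambda\delta&\text{if }\Delta\le4w,\\ \Lambda\varepsilon&\text{if }\Delta>4w.\end{cases}$$
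Call a context $s$ *blocked* if $D_j(\mu,s)\le\lambda$ for some $j\le m$. In that case let $j_*$ be the first such $j$, and set $U(s)=u_{(j_*)}(\mu,s)$. Otherwise set $U(s)=0$.

**Lemma 11.** *Suppose all estimates are accurate.*

*(a) At a blocked context, $r_t\le4m(U(s)+A\delta)$ if $\Delta\le4w$, and $r_t\le mU(s)/w$ if $\Delta>4w$.*

*(b) At any other context, $r_t\le7g+4A\delta$, and $r_t=0$ if nobody is exploring.*

*(c) If $n\ge1/\varepsilon$, the average of $U$ over $\{1/n,2/n,\dots,1\}$ is at most $6m^2K\lambda$.*

*Proof.* If $D_j(\mu,s)>\lambda$, then $G_j(\mu)\ge3m^2$. When $\Delta>4w$, this uses $\mu_{(m)}-f(\mu)-3w\ge w\ge\Lambda\delta$. By Lemma 9(b), every player then has $G_j(v)\ge2m^2$. So $(G_j(v)-2mo)_+\ge2m$, and the first $j$ arms of $\sigma_v$ and $\sigma_\mu$ form the same set.

(a) It follows that each role $j<j_*$ is seated on $\sigma_\mu(j)$. Suppose $\Delta\le4w$. Then $f(\mu)=\mu_{(m+1)}$, and
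$$v_{(m)}-6w-f(v)\le-2w+2\delta\le-3A\delta.$$
So in all three steps of `Seat`, the pulled arm satisfies $v_i>f(v)-3A\delta$. By Lemma 9(c), its mean is at least $\mu_{(m+1)}-4A\delta$. On the other hand, for $i=\sigma_\mu(j)$ with $j_*\le j\le m$,
$$\mu_i-\mu_{(m+1)}=h_i(\mu)+(\Delta-w)_+\le h_i(\mu)+3g\le4U(s).$$
There is no collision by Lemma 10, so summing over the roles $j\ge j_*$ gives the first bound. If $\Delta>4w$, then $U(s)\ge g=w$ and $r_t\le m$, which gives the second.

(b) The roles $j<m$ are seated on $\sigma_\mu(j)$. Role $m$ is free and has $\sigma_v(m)=\sigma_\mu(m)$. Regret arises only if this player explores, and then its arm has mean at least $f(\mu)-4A\delta$. The arm it gives up has height at most $u_{(m)}(\mu,s)\le2g$. Since $b(\mu)-f(\mu)\le5g$, the bound follows.

(c) Write $h_{il}=\max\{h_i(\mu),h_l(\mu)\}\le1$. If $j_*=m$, then $U(s)=D_m(\mu,s)\le\lambda$. Hence, summing over unordered pairs in the top set of $\mu$,
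$$U(s)\le\lambda+\sum_{\{i,l\}}2h_{il}\,\mathbf 1\{|u_i(\mu,s)-u_l(\mu,s)|\le\lambda\}.$$
By Lemma 8, the average is at most $\lambda+\frac{m^2}2(8K\lambda+4/n)\le6m^2K\lambda$. ∎

The last ingredient is that every player samples the arms it needs.

**Lemma 12.** *In a completed phase $k$, a player with estimate $v$ pulls each arm in the top set of $v$ at least $N_{k+1}$ times. If the player is exploring, the same holds for each arm with $v_i\ge f(v)-2A\delta_k$.*

*Proof.* Fix such an arm $i$, and note that $z_i(v)=1$. Fix one of the $N_{k+1}$ contexts. The $m$ intervals $(2mo,2mo+2m)$ are disjoint, so one of them contains none of $G_1(v),\dots,G_{m-1}(v)$. For that offset, either $\rho(v)=2p$ for an integer $0\le p\le m-2$, or $\rho(v)\ge2m$.

Consider the $m$ rounds with this context, this offset and target $i$. The player holds each role once.

Suppose $\rho(v)=2p$. If $i=\sigma_v(j)$ with $j\le p$, the player pulls $i$ in role $j$. Otherwise $\ell_i(v)=1$ and $i$ is first in the queue, so the player pulls it in role $m$.

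Suppose $\rho(v)\ge2m$. If $i=\sigma_v(j)$ with $j<m$, the player pulls it in role $j$. Otherwise the player pulls it when free. ∎

**Proof of Theorem 3.** If $\tau<1$, round robin never collides and has regret at most $mT\le m\sqrt{TL}$. Assume $\tau\ge1$ and work on the event $E$. Let $k_\omega$ be the first $k$ with $\Gamma_\omega(\mu)>\frac32\Lambda\delta_k$, or $\infty$ if there is none.

*Phases $k\le k_\omega$.* If a player has pulled arm $i$ a total of $n_i$ times, call $\sqrt{L/n_i}$ its *radius* for that arm. We claim that at the start of phase $k$, all radii are bounded by the right-hand sides of (1) and (2) for $(\delta_k,\varepsilon_k)$. In particular, all estimates are accurate.

For $k=0$ this follows from the round robin. Suppose it holds for some $k<k_\omega$. Radii never increase, and $N_{k+1}$ pulls give a radius of at most $\varepsilon_{k+1}$. Lemmas 9(a) and 12 therefore give (2) for phase $k+1$.

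If $k\ge k_*$, condition (1) does not change. If $k<k_*$, every player has $\Gamma_\omega(v)\le\frac32\Lambda\delta_k+8\delta_k\le2\Lambda\delta_k$, and so is exploring. An arm with $f(\mu)-\mu_i<A\delta_k$ has $v_i\ge f(v)-(A+2)\delta_k$, so Lemma 12 brings its radius down to $\varepsilon_{k+1}=\delta_{k+1}$. For every other arm, the right-hand side of (1) does not change. This proves the claim, and by Lemma 10 these phases have no collision.

*Phases $k>k_\omega$.* Write $\delta'=\delta_{k_\omega}$. The estimates remain accurate for the parameters of phase $k_\omega$. By Lemma 9(a), for all $s\in I_\omega$ and $j\le m$, every player has $\sigma_v(j)=\sigma_\mu(j)$ and $D_j(v,s)>\Lambda\delta'$. Hence $G_j(v)\ge3m^2$ and $\rho(v)\ge2m$. Nobody explores, because $k<k_*$ would imply $2\Lambda\delta_k\le\Lambda\delta'<\Gamma_\omega(v)$. So these phases have neither collisions nor regret. By Lemma 6, `Sweep` is collision-free.

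*The cost of exploring.* If someone explores in phase $k$, then $k<k_*$, $k\le k_\omega$ and $\Gamma_\omega(\mu)\le3\Lambda\delta_k$. We have
$$g\cdot\mathbb P_\omega\big(\Gamma_\omega(\mu)\le3\Lambda\delta_k\big)\le6m^2K\Lambda\delta_k+\frac{m^2w}M.\tag{6}$$
This is clear if $g\le3\Lambda\delta_k$. Otherwise $D_m(\mu,s)\ge g>3\Lambda\delta_k$ for all $s$. The small gap must then lie between two arms of the top set, and (6) follows from Lemma 8 with $n=M$ and a union bound over pairs.

*Summing the regret.* Phase $k$ has $T_k=m^2KN_{k+1}$ scheduled rounds. As the seed varies, its contexts cover the uniform grid of size $MN_{k+1}\ge1/\varepsilon_k$ evenly. The bounds of Lemma 11 are nonnegative, so we may sum them over all scheduled rounds even if the phase is cut short. By Lemma 11 and (6), the contribution of phase $k$ on $E$ to the expected regret is at most
$$T_k\left[O(m^3K\Lambda)\Big(\delta_k+\frac{\varepsilon_k}w\Big)+\frac{7m^2w}M\mathbf 1\{k<k_*\}\right].$$

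Each phase is four times as long as the preceding stage, and $T_k\varepsilon_k^2\le8m^2KL$. Summing over the phases that start before the horizon gives
$$\sum_kT_k\le5T,\qquad\sum_kT_k\varepsilon_k\le12m\sqrt{KLT},\qquad\sum_{k<k_*}T_k\le\frac{11m^2KL}{\varepsilon_*^2}.$$
The round robin costs at most
$$m\min\{T,m^2KN_0\}\le m\sqrt{Tm^2KN_0}=O\big(m^2\Lambda\sqrt{KLT}/w\big).$$
The event $E^c$ contributes at most $m$. Using $\delta_k\le\varepsilon_k+\varepsilon_*$, $w\le1$ and $\Lambda=120m^3K$, we obtain
$$R_T(\mu)=O(m^7K^{5/2})\left(T\varepsilon_*+\frac{\sqrt{LT}}w+\frac{Lw}{M\varepsilon_*^2}\right).$$
Each of the three terms is at most
$$L\tau^{5/8}M'^{-1/4}=\max\{\sqrt{TL},\ T^{5/8}L^{3/8}M^{-1/4}\}.\qquad∎$$

For the lower bound we need one fact about independent players: they can cover an arm reliably only if one fixed player does most of the covering.

**Lemma 13.** *Consider independent events with probabilities $\pi_1,\dots,\pi_m$. Suppose that exactly one of them occurs with probability at least $3/4$. Then exactly one $\pi_a$ exceeds $1/2$, and this $\pi_a$ exceeds $2/3$.*

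*Proof.* Two events of probability above $1/2$ would occur together with probability above $1/4$. So there is at most one such event.

Suppose that all $\pi_a\le2/3$. Put $x_a=\pi_a/(1-\pi_a)\le2$ and $X=\sum_ax_a$, and let $P_n$ be the probability that exactly $n$ events occur. Then $P_1=P_0X$ and
$$P_2=\tfrac12P_0\Big(X^2-\sum_ax_a^2\Big)\ge P_0(X^2/2-X).$$
Therefore $1\ge P_0+P_1+P_2\ge P_0(1+X^2/2)\ge\sqrt2\,P_1$. This contradicts $P_1\ge3/4$. ∎

**Proof of Theorem 4.** Let $R=\sup_\mu R_T(\mu)$, $R_0=T^{5/8}M^{-1/4}$ and $Q=T/R_0=T^{3/8}M^{1/4}$. We may assume $R\le R_0$. Let $R^\omega(\mu)$ be the regret conditional on the seed. Since regret is nonnegative, $R^\omega(\mu)\le MR_0$. Given the seed, the players are independent single-player algorithms, because the feedback is blind.

*The instances.* In this proof set
$$w=\tfrac14T^{-1/8}M^{1/4}\le\tfrac14,\qquad J=\lceil12\sqrt{MR_0}\rceil,\qquad H=\lceil12w\sqrt T\rceil,\qquad d_n=\frac{n^2}{4J^2}.$$
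The $m-2$ *sure* arms $4,\dots,m+1$ have mean one, and all later arms have mean zero. The means of arms $1,2,3$ move along nine paths. Each point of a path is assigned a set of *key* arms and a *price* $c$.

- For each permutation $(i,j,l)$ of $(1,2,3)$, the path $V_{ijl}$ consists of
$$(\mu_i,\mu_j,\mu_l)=\big(\tfrac12+w,\ \tfrac12,\ \tfrac12-d_n\big),\qquad n=0,\dots,J.$$
The key arms are $i$ and the sure arms. The price is $w+d_n$.
- For each pair $i<j$ in $\{1,2,3\}$, with third arm $l$, the path $W_{ij}$ consists of
$$(\mu_i,\mu_j,\mu_l)=\big(\tfrac12+w-\tfrac{nw}H,\ \tfrac12+\tfrac{nw}H,\ \tfrac14\big),\qquad n=0,\dots,H.$$
The key arms are $i$, $j$ and the sure arms. The price is $1/4$.

The paths $V_{ijl}$ and $V_{ilj}$ start at the same instance, and $W_{ij}$ joins the ends of $V_{ijl}$ and $V_{jil}$. Thus the nine paths form a loop. A shared endpoint is counted once for each of its paths.

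At every point, each key arm has mean at least $\mu_{(m+1)}+c$. So $r_t\ge c$ whenever a key arm is missing from $S_t$.

*Neighbouring instances are hard to distinguish.* Fix a seed and a player. Consider point $n\ge1$ of $V_{ijl}$ and a round in which the player pulls $l$. This round has $r_t\ge d_n$ if the player is alone, and $r_t\ge1/2\geq d_n$ if it collides. The expected number of such rounds is therefore at most $MR_0/d_n$. By Lemma 7, the player's histories at points $n$ and $n-1$ are within total variation distance
$$2\sqrt{MR_0/d_n}\,(d_n-d_{n-1})\le\frac{2\sqrt{MR_0}}J\le\frac16.$$
For neighbours on $W_{ij}$, Lemma 7 gives the bound $2\sqrt T\,w/H\le1/6$.

*Every round is costly somewhere.* Keep the seed fixed. Call round $t$ *costly* at a point if $\mathbb P_\mu(r_t\ge c\mid\omega)>1/4$. Suppose that some round $t$ is costly at no point.

At every point, each key arm is then pulled by exactly one player with probability at least $3/4$. By Lemma 13 it has an *owner*: the unique player who pulls it in round $t$ with probability above $1/2$. This probability in fact exceeds $2/3$, so it remains above $1/2$ at a neighbouring point. Hence the owner of a key arm is constant along each path. No player can own two arms at the same instance.

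The sure arms are key everywhere, so they have the same $m-2$ distinct owners around the loop. For $i\in\{1,2,3\}$, let $a_i$ be the owner of arm $i$ on $V_{ijl}\cup V_{ilj}$. This player owns no sure arm. On $W_{ij}$, arms $i$ and $j$ are owned by $a_i$ and $a_j$, so $a_i\ne a_j$. We have found $m+1$ distinct players, which is a contradiction.

*Counting.* At a given point, at most $4R^\omega(\mu)/c$ rounds are costly. Therefore $T\le\sum4R^\omega(\mu)/c$, where the sum is over all points of all paths. Averaging over the seed gives
$$T\le4R\sum\frac1c.$$
Each path $V_{ijl}$ contributes at most
$$\frac1w+\int_0^\infty\frac{dx}{w+x^2/(4J^2)}=\frac1w+\frac{\pi J}{\sqrt w}\le(4+26\pi)Q,$$
where we used $J\le13\sqrt{MR_0}$. Each path $W_{ij}$ contributes $4(H+1)\le20Q$, since $H=\lceil3Q\rceil$. Thus
$$\sum\frac1c\le6(4+26\pi)Q+60Q\le575Q,$$
and $R\ge T/(2300Q)=R_0/2300$.

*The second bound.* This is the usual two-point argument. Let $\eta=1/(4\sqrt{mT})$. Take $m-1$ arms of mean one, two arms of means $\frac12+\eta$ and $\frac12$, and let all other means be zero. A second instance swaps the two middle arms.

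View the team as one algorithm that makes $mT$ pulls. By Lemma 7, its histories under the two instances are within total variation distance $1/2$. No set $S_t$ is optimal for both instances, and a suboptimal set costs at least $\eta$. The two regrets therefore sum to at least $\eta T/2$, so one of them is at least $\frac1{16}\sqrt{T/m}$.

The final statement of the theorem follows from the coupling in Section 2. ∎
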